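# Capacity and Near-Capacity Latency of Fresh Content Provision at a Roadside Unit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cache-enabled roadside unit (RSU) uses one channel both to update $S$ content items and to deliver them. This paper asks how much traffic any scheme can carry under a bound on the average age of information (AoI) of delivered content, and how much latency is unavoidable near that limit. Requests are Poisson. Transmissions are unicast, exponentially distributed, uninterrupted, and made one at a time. We determine the capacity exactly, and it depends on neither $S$ nor the popularity. By contrast, for equally popular items and an AoI bound above the mean two-hop transmission time, the best first-come-first-served scheme exceeds the capacity of fetching for every request by only $\Theta(S^{-1/2})$. Next, let the gap $\delta$ to capacity tend to zero. If every item receives at least a fixed multiple of $1/S$ of the requests, the least mean backlog is asymptotic to
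$$\frac{\Gamma}{\sqrt\delta}+S\,\frac{\ln(1/\delta)}{\ln\ln(1/\delta)},$$
uniformly in $S$. The constant $\Gamma$ is explicit and involves the first zero of the Airy function. A backlog-adaptive threshold scheme attains both terms.

## 1 Introduction

Driving-related content, such as parking availability or road congestion, loses its value quickly. An RSU that caches it must therefore fetch new versions, and every fetch takes channel time away from the vehicles that are waiting. Freshness, capacity and service latency are thus coupled.

Zhang, Li, Luo, Gao, Zhao and Shen [1] quantified this coupling for two schemes. The RSU-centric (RSUC) scheme updates items in turn on a separate band. The request-adaptive (ReA) scheme lets each request trigger an update with some probability. Both schemes serve requests in first-come-first-served (FCFS) order, and neither looks at the backlog. Their trade-off curves deteriorate as the number of items grows, and for fixed parameters their latency diverges as the reciprocal of the gap to capacity. It is natural to ask which of these effects belong to the RSU and which belong to the schemes.

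We answer this question for the channel model under which ReA is analyzed, optimizing over all schemes. The main contributions are as follows.

- The capacity under an average AoI requirement is found exactly. It is independent of the number and popularity of the items (Theorem 1).
- The loss of capacity with many items is traced to the service order. For $S$ equally popular items and a requirement above the mean two-hop time, the gain over fetching for every request is $O(1/S)$ for ReA and $\Theta(S^{-1/2})$ for the best FCFS scheme (Theorem 2).
- The minimal latency is determined up to a factor $1+o(1)$ as the gap $\delta$ to capacity vanishes (Theorem 3). For fixed $S$ and any popularity, it grows as $\delta^{-1/2}$ with a constant independent of $S$. If no item is much less popular than average, the result is uniform in $S$, and each item adds $\ln(1/\delta)/\ln\ln(1/\delta)$ waiting requests.

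Section 2 discusses earlier work, and Section 3 defines the model and the schemes. Capacity is analyzed in Section 4 and latency in Section 5. Section 6 gives numerical values, and Section 7 concludes.

## 2 Literature Review

### 2.1 Freshness and Latency in Edge Caching

Age-optimal cache updating under a rate constraint was studied in [2], without a queue of requests. The closest works are [1] and its successor [3], in which an FCFS server refreshes a requested item whose age exceeds a window. The analysis in [3] uses an M/M/1 approximation. Liu and Ji [4] analyze queue-length thresholds for a server shared by updates and queries. Li *et al.* [5] design a drift-plus-penalty scheduler for a slotted edge cache. Talak and Modiano [6] relate age to the delay of the update packets themselves.

Age thresholds and their Lagrangian analysis are familiar from [7]. To our knowledge, however, neither the capacity of the RSU of [1] over all time-sharing schemes nor its optimal latency near capacity has been determined.

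### 2.2 Cost and Delay in Controlled Queues

Berry and Gallager [8] proved that operating within $\delta$ of the minimum power on a fading channel requires delay $\Omega(\delta^{-1/2})$. Neely [9] extended this bound to several users and attained it up to a logarithmic factor. We take from them the idea of steering the backlog by small changes of the service rate. Drift control with a quadratic control cost also arises in dynamic pricing [10]. The underlying variational problem, solved by the Airy function, is classical. To evaluate our scheme, we use the generator comparison method of [11], [12].

Our problem differs from [8] and [9] in three respects: (1) the cost of service depends on earlier decisions through the age of the cache; (2) we obtain the exact constant over all history-dependent schemes; and (3) the result is uniform in the number of queues, which reveals a second term.

## 3 RSU Service Model

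Requests for item $s\in\{1,\dots,S\}$ arrive as independent Poisson processes of rates $\Lambda q_s$, where $\sum_s q_s=1$. A *fetch* brings a new version of one item, generated when the fetch begins. A *delivery* sends a cached item to one waiting request. Its AoI is the age of the version when the delivery ends. The channel carries one transmission at a time, and transmissions are not interrupted.

As in [1], fetch and delivery times are independent and exponential, with rates $R_{\rm UL}$ and $R_{\rm DL}$. We measure time in units of $1/R_{\rm DL}$. A delivery then has mean $1$, and a fetch has mean $r=R_{\rm DL}/R_{\rm UL}$. The queue and the cache are initially empty.

### 3.1 General Schemes

A *scheme* is any non-anticipating, possibly randomized rule that fetches, delivers or idles whenever the channel is free. Let $Q(t)$ be the number of requests present at time $t$. Let $G$ be the number of deliveries begun before $t$, and let $\mathcal A$ be their total AoI. The average AoI and the average latency, the latter in the form given by Little's law, are
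$$\bar A=\limsup_{t\to\infty}\frac{\mathbb E\mathcal A}{\mathbb EG},\qquad \bar D=\frac1\Lambda\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^tQ(u)\,du .$$

Fix a requirement $\hat A>1$. A scheme is *feasible* if $\bar A\le\hat A$ and $\bar D<\infty$. The *capacity* of a class of schemes is the supremum of the rates $\Lambda$ at which the class contains a feasible scheme.

ReA is a scheme in this sense. RSUC splits the band and is used only for comparison. Fetching before every delivery gives AoI $1+r$ and is stable for $\Lambda<1/(1+r)$, which is the capacity of the conventional scheme in [1].

### 3.2 Backlog-Adaptive Threshold Scheme

The backlog-adaptive threshold (BAT) scheme is specified by an integer $k$ and a function $\theta(Q)$. It repeats the following step.

- If $Q\le Sk$, wait for the next arrival.
- Otherwise, set $\theta=\theta(Q)$ and fetch an item with the most waiting requests. Then begin deliveries of this item, one after another, as long as its age is below $\theta$. Stop after at most $k$ deliveries.

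The chosen item has more than $k$ waiting requests, so these deliveries are always possible. In particular, the total backlog observed at successive steps is a Markov chain.

## 4 Capacity Analysis

### 4.1 Update Cycles

A *cycle* runs from the start of one fetch to the start of the next. We attach to each cycle an independent *package*. It consists of a fetch time $U$, delivery times $X_1,X_2,\dots$, and the Poisson arrivals during each of these. The $j$th delivery of the cycle, if there is one, takes time $X_j$. Arrivals during idle periods come from a separate Poisson stream. Put
$$x_j=U+X_1+\dots+X_{j-1},\qquad N_\theta=\#\{j\ge1:x_j<\theta\}.$$
Given $U$, the points $x_2,x_3,\dots$ form a unit-rate Poisson process on $(U,\infty)$. Hence
$$m(\theta):=\mathbb EN_\theta=\theta+(1-r)(1-e^{-\theta/r}),$$
and $\rho:=m'$ lies between $1$ and $1/r$. Define $\tau>0$ by
$$1+\frac1{m(\tau)}\int_0^\tau u\rho(u)\,du=\hat A. \tag{1}$$
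The left side increases continuously from $1$ to $\infty$, so $\tau$ is unique. Write $N=N_\tau$ and
$$T=r+m(\tau),\qquad \Lambda^*=\frac{m(\tau)}T,\qquad \Delta=\tau+1-\hat A>0,\qquad p=\frac{\Delta T}r .$$

Now take any scheme and a horizon $t$, and forbid new transmissions from time $t$ on. The last cycle ends at the first time $\hat t\ge t$ at which the channel is free, and $\mathbb E\hat t=t+O(1)$. Let $F$ be the number of fetches and $I$ the total idle time.

Suppose a cycle contains $n$ deliveries. The events $\{n\ge j\}$ and $\{N\ge j\}$ are decided before $X_j$ and its arrivals are revealed, so Wald's identity applies to both $n$ and $N$. Define the *waste* of the cycle by
$$w=\sum_{j\le N}(\tau-x_j)-\sum_{j\le n}(\tau-x_j)=\sum_{\min(n,N)<j\le\max(n,N)}|x_j-\tau| .$$
Let $W$ be the total waste. Whichever item the $j$th delivery carries, its AoI is at least $x_j+X_j$. Let $B\ge0$ be the total excess of the AoI over these values.

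**Lemma 1.** Every scheme satisfies
$$\mathbb E[W+B+p\Lambda^*I]=p\,(\Lambda^*\mathbb E\hat t-\mathbb EG)+\mathbb E[\mathcal A-\hat AG]. \tag{2}$$

*Proof.* By (1), $\mathbb E\sum_{j\le N}(\tau-x_j)=m(\tau)\Delta$. The sum of $x_j$ over all deliveries has mean $\mathbb E[\mathcal A-B-G]$. Therefore
$$\mathbb E[W+B]=m(\tau)\Delta\,\mathbb EF-\Delta\,\mathbb EG+\mathbb E[\mathcal A-\hat AG].$$
Accounting for the channel time gives
$$r\,\mathbb EF+\mathbb EG+\mathbb EI=\mathbb E\hat t. \tag{3}$$
Eliminate $\mathbb EF$, and use $m(\tau)\Delta/r=p\Lambda^*$ and $p\Lambda^*+\Delta=p$. ∎

For a feasible scheme, there is a sequence $t\to\infty$ along which $\mathbb EQ(t)$ is bounded. Along it, $\mathbb EG=\Lambda t-O(1)$. We always take horizons from this sequence. The *rate* of a cumulative quantity means the limit of its expectation divided by $t$, after passing to a further subsequence. With $\delta=\Lambda^*-\Lambda$, Lemma 1 gives
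$$\operatorname{rate}(W+B+p\Lambda^*I)\le p\,\delta. \tag{4}$$

### 4.2 Capacity over All Schemes

**Theorem 1.** For every $\hat A>1$, every $S$ and every popularity, the capacity over all schemes is
$$\Lambda^*=\frac{m(\tau)}{r+m(\tau)},$$
with $\tau$ given by (1).

*Proof.* The left side of (4) is nonnegative, so feasibility implies $\Lambda\le\Lambda^*$.

Conversely, let $\Lambda<\Lambda^*$. Choose a constant $\theta<\tau$ with $m(\theta)/(r+m(\theta))>\Lambda$. Cycles with $N_\theta$ consecutive deliveries of the fetched item have average AoI strictly below $\hat A$. Both strict inequalities persist when $N_\theta$ is replaced by $\min(N_\theta,k)$ with $k$ large. Under BAT with these parameters, the backlog above $Sk$ is a random walk with negative drift and exponential moments. Hence $\bar D<\infty$. The cycles are identically distributed, so $\bar A\le\hat A$. ∎

For symmetric channels ($r=1$), we have $m(\theta)=\theta$, and so
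$$\tau=2(\hat A-1),\qquad \Lambda^*=\frac{2\hat A-2}{2\hat A-1}. \tag{5}$$
At $\hat A=2$, which is the AoI of fetching for every request, the capacity is $2/3$ instead of $1/2$. Requirements between $1$ and $1+r$ can also be met, because a version that took too long to fetch is left unused.

### 4.3 Capacity under FCFS Service

An FCFS scheme delivers in order of arrival. It may still inspect the whole queue, prefetch and idle.

**Theorem 2.** Let $\nu=\sum_sq_s^2$. The capacity of FCFS schemes is at most
$$\frac1{1+r\big(1-\sqrt{2\nu(\hat A-1)}\big)_+}. \tag{6}$$
For equal popularity and fixed $r$ and $\hat A>1+r$, it equals $1/(1+r)+\Theta(S^{-1/2})$ as $S\to\infty$. In the same setting, the capacity of ReA is $1/(1+r)+O(1/S)$.

*Proof.* For the upper bound, index the delivery times $X_i$ by the requests in order of arrival. Put $Y_i=X_{i-j}+\dots+X_{i-1}$, where $i-j$ is the latest earlier request for the same item. Put $Y_i=\infty$ if there is none. A union bound gives
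$$\mathbb P(Y_i\le u)\le\nu\sum_{j\ge1}\mathbb P(X_1+\dots+X_j\le u)=\nu u,$$
so $\mathbb E(b-Y_i)_+\le\nu b^2/2$ for $b>0$.

Call a delivery a *repeat* if its version has been delivered before. A repeat has AoI at least $Y_i+X_i$. Summing $b\le Y_i+(b-Y_i)_+$ over the repeats yields
$$b\,\mathbb E[\text{number of repeats}]\le\mathbb E[\mathcal A-G]+\Lambda t\,\nu b^2/2 .$$
Optimizing $b$ shows that repeats have rate at most $\Lambda\sqrt{2\nu(\hat A-1)}$. Every other delivery needs its own fetch, so (3) gives (6).

For achievability under equal popularity, let $K=\lfloor\sqrt{6S(\hat A/(1+r)-1)}\rfloor$. Wait until $K$ requests are present and serve them in order, fetching each item at its first occurrence in this batch. A request $d$ places after the first occurrence of its item has mean AoI at most $(1+r)(1+d)$. Summing over pairs of positions gives
$$\bar A\le(1+r)\Big(1+\frac{K^2}{6S}\Big)\le\hat A.$$
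The mean number of fetches per request is
$$\frac SK\Big(1-\big(1-\tfrac1S\big)^K\Big)=1-(1+o(1))\frac K{2S}.$$
The batches form a GI/GI/1 queue with finite second moments, which has finite mean latency whenever its load is below one. This gives a gain of order $S^{-1/2}$.

Finally, consider ReA with update probabilities $p_s$, and put $P=\sum_sq_sp_s$. By [1],
$$\bar A=1+rP+\frac1\Lambda\sum_s\Big(\frac1{p_s}-1\Big). \tag{7}$$
Under equal popularity, $\sum_s1/p_s\ge S/P$, so feasibility forces $1-P\le\hat A/S$. Stability requires $\Lambda<1/(1+rP)$, and $P=1$ is allowed. ∎

The derivation of (7) in [1] treats departures as Poisson, but the formula does not need this. The AoI of a delivery is the sum of three terms: its own service time, the time between its arrival and that of the request that triggered the fetch, and the difference of their waiting times. The first two have means $1+rp_s$ and $(1-p_s)/(p_s\Lambda q_s)$. The third averages to zero, because the number of requests served by a version is independent of the triggering request's wait.

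## 5 Latency Optimization

Theorems 1 and 2 show that many items reduce the FCFS capacity but not the capacity over all schemes. We now find the latency needed to operate near $\Lambda^*$:
$$\text{(P1)}\qquad \bar D^*(\Lambda)=\inf\{\bar D:\ \bar A\le\hat A\}.$$

### 5.1 Minimal Latency near Capacity

Let $-z=-2.3381\ldots$ be the first zero of the Airy function $\mathrm{Ai}$. Define
$$\sigma^2=\Lambda^*+\frac{\mathbb E(N-\Lambda^*x_{N+1})^2}T,\qquad \chi=\frac{T^2}{2r\Delta\rho(\tau)},\qquad \Gamma=2\Big(\frac z3\Big)^{3/2}\sigma^2\sqrt\chi .$$
These constants depend only on $r$ and $\hat A$. Also put
$$\kappa=\frac{\ln(1/\delta)}{\ln\ln(1/\delta)},\qquad \ell_0=\sigma^2\sqrt{\frac{z\chi}{3\delta}},\qquad\text{so that}\qquad \frac{\Gamma}{\sqrt\delta}=\frac{2z}3\,\ell_0 .$$

**Theorem 3.** Fix $r>0$ and $\hat A>1$, and let $\delta=\Lambda^*-\Lambda\downarrow0$. Uniformly in $S$ and the popularity,
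$$(1-o(1))\frac\Gamma{\sqrt\delta}\ \le\ \Lambda\bar D^*(\Lambda)\ \le\ (1+o(1))\Big(\frac\Gamma{\sqrt\delta}+S\kappa\Big). \tag{8}$$
For each fixed $c\in(0,1]$, uniformly in $S$ and in popularities with $\min_sq_s\ge c/S$,
$$\Lambda\bar D^*(\Lambda)=(1+o(1))\Big(\frac\Gamma{\sqrt\delta}+S\kappa\Big). \tag{9}$$
The upper bound is attained by BAT schemes.

The condition for (9) holds for Zipf popularity with any fixed exponent $\gamma\in[0,1)$, with $c=1-\gamma$. This includes the exponent $0.56$ used in [1].

The proof occupies Sections 5.2–5.4. Throughout, $\varepsilon\in(0,1/4)$ is fixed. Constants $C$ and terms $o(1)$ may depend on $r,\hat A,\varepsilon,c$, but not otherwise on $S$, the popularity, the scheme or its state. We let $t\to\infty$ first, then $\delta\to0$, and finally $\varepsilon\to0$.

### 5.2 Preliminary Estimates

For $y>0$, put $\psi(y)=\mathrm{Ai}(y-z)$ and $g=-\psi'/\psi$. Since $\psi''=(y-z)\psi$,
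$$g'=z-y+g^2=\psi(y)^{-2}\int_y^\infty\psi^2>0. \tag{10}$$
As $y\to0$, we have $g(y)\sim-1/y$. As $y\to\infty$, we have $g(y)\sim\sqrt y$ and $g'(y)\to0$. Multiplying the differential equation by $\psi$ and by $y\psi'$, and integrating over $(0,\infty)$, gives
$$\frac{\int g^2\psi^2}{\int\psi^2}=\frac z3,\qquad \frac{\int y\psi^2}{\int\psi^2}=\frac{2z}3. \tag{11}$$

Write $\mathbb E_0$ for expectation given the history at the start of a cycle. Let $Z$ be the number of arrivals during the transmissions of the cycle, minus $n$. Let $Z_0$ be the same quantity computed from the package with $N$ in place of $n$. Wald's identity and the definition of $\sigma^2$ give
$$\mathbb E_0Z=-\delta T-(1-\Lambda)\,\mathbb E_0[n-N],\qquad \mathbb E_0Z_0^2=T\sigma^2+O(\delta). \tag{12}$$
All moments of $N$, $x_{N+1}$ and $Z_0$ are bounded. The next lemma shows that a cycle with little waste is close to the threshold cycle.

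**Lemma 2.** Every cycle of every scheme satisfies the following.

(a) For $|a|<\tau$, we have $\mathbb E_0[w-a(n-N)]\ge-\tfrac12\rho(\tau)a^2-C|a|^3$.

(b) $\mathbb E_0(n-N)^2\le M\,\mathbb E_0w+e(M)$, where $e(M)$ does not depend on the scheme and tends to $0$ as $M\to\infty$.

(c) $\mathbb E_0(Z-Z_0)^2\le C\,\mathbb E_0(n-N)^2$.

*Proof.* (a) On every sample path,
$$w-a(n-N)\ge\sum_{j\le N}(\tau+a-x_j)-\sum_{j\ge1}(\tau+a-x_j)_+ .$$
The right side has mean $-\int_\tau^{\tau+a}(\tau+a-u)\rho(u)\,du$, and $\rho$ is Lipschitz.

(b) Let $d_1\le d_2\le\cdots$ be the sorted distances $|x_j-\tau|$. They are almost surely positive. Since $w\ge\sum_{j\le|n-N|}d_j$,
$$(n-N)^2-Mw\le\sum_{j\ge1}(2j-Md_j)_+ .$$
The number of points within distance $d$ of $\tau$ is stochastically at most $1+\mathrm{Poisson}(2d)$. Hence $\mathbb P(d_j<j/4)$ decays exponentially in $j$, and the sum is integrable for $M=8$. Its mean $e(M)$ tends to zero by dominated convergence.

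(c) Let $a_j$ count the arrivals during $X_j$. Then
$$Z-Z_0=\sum_j\big(\mathbf 1_{\{j\le n\}}-\mathbf 1_{\{j\le N\}}\big)(a_j-\Lambda)-(1-\Lambda)(n-N).$$
The terms of the sum are martingale differences, so the sum has second moment $\operatorname{Var}(a_1)\,\mathbb E_0|n-N|$. Finally, $|n-N|\le(n-N)^2$. ∎

### 5.3 Lower Bound for All Schemes

In this subsection the scheme is feasible and $\ell=\ell_0$. By (3) and (4), cycles have rate $1/T+O(\delta)$. Arrivals during idle periods have mean number $\Lambda\mathbb EI$, and hence rate $O(\delta)$.

We first show that almost every item must keep a reserve of waiting requests.

**Lemma 3.** If $\min_sq_s\ge c/S$, then the fraction of time during which $Q<(1-3\varepsilon)S\kappa$ is $o(1)$.

*Proof.* Put $k=\lfloor(1-\varepsilon)\kappa\rfloor$ and $k'=\lfloor(1-2\varepsilon)\kappa\rfloor$.

Call a cycle *mixed* if it delivers an item other than the one it fetched. The version delivered is then at least as old as the start of the preceding cycle. So it contributes to $B$ at least the value $x_{n+1}$ of that preceding cycle. If this value is below $\tau/2$, the preceding cycle has waste at least $\tau/2$. The number of mixed cycles is therefore at most $2(W+B)/\tau$, and its rate is $O(\delta)$.

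Call a cycle *thin* if fewer than $k$ requests for the fetched item are present at its start. Consider the event that $x_k<\tau/2$ and that no request arrives during $U,X_1,\dots,X_{k-1}$. This event depends only on the package, and its probability is at least
$$\mathbb P(U<\tau/4)\,e^{-\tau/4}\frac{(\tau/4)^{k-1}}{(k-1)!}\,e^{-\tau/2}=\delta^{1-\varepsilon+o(1)}.$$
On this event, a thin cycle satisfies at least one of the following:

- it has $n<k$, and hence waste at least $\tau/2$;
- it is mixed;
- it receives an arrival while idle.

Each alternative has rate $O(\delta)$. Thus thin cycles have rate at most $\delta^{\varepsilon-o(1)}$.

Call a delivery *low* if it leaves fewer than $k'$ requests for its item. In a cycle that is neither thin nor mixed, the first $k-k'$ deliveries are not low. The number of low deliveries is therefore at most
$$k\cdot\#\{\text{thin or mixed cycles}\}+\sum_{\text{cycles}}\big[(N-k+k')_++(n-N)^2\big].$$
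Since $k-k'\to\infty$, Lemma 2(b) with $M=\ell$ and (4) show that this has rate $o(1)$.

For each item and level, the number of upcrossings exceeds the number of downcrossings by at most one. So arrivals that find fewer than $k'$ requests for their item also have rate $o(1)$. When $Q<(1-3\varepsilon)S\kappa$ and $\delta$ is small, at least $\varepsilon S$ items have fewer than $k'$ requests. At such times, these arrivals have intensity at least $\varepsilon c\Lambda$. The lemma follows. ∎

Next, we show that the backlog must also fluctuate on the scale $\ell$, wherever its floor is placed.

**Lemma 4.** There is a bounded Lipschitz function $V\ge0$ on $\mathbb R$, depending only on $\varepsilon$, with $V(y)\le y$ for $y\ge0$, such that uniformly in $L\ge0$,
$$\operatorname{rate}\Big(\int_0^tV\Big(\frac{Q(u)-L}\ell\Big)du\Big)\ge\frac{2z}3-2\varepsilon-o(1).$$

*Proof.* Choose $y_1$ such that $g>0$ and $g'\le\varepsilon$ on $[y_1,\infty)$. Let $f$ be a smooth function on $\mathbb R$ with the following properties:

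- $f(y)=g(y+\varepsilon)$ on $[0,y_1]$;
- on $[y_1,\infty)$, $f$ is nondecreasing and $f(y)\le g(y+\varepsilon)$;
- $f'$ has compact support.

By (10), $f'-f^2\ge z-2\varepsilon-y$ for $y\ge0$. Set $V=(z-2\varepsilon-f'+f^2)_+$, and define
$$H(Q)=\ell^2\int_0^{(Q-L)/\ell}f(v)\,dv .$$

Consider a cycle that starts with backlog $Q=L+\ell y$ and receives $J$ arrivals while idle. It ends with backlog $Q'=Q+Z+J$. Since $|H'|\le C\ell$, omitting $J$ changes $H(Q')$ by at most $C\ell J$. The remainder $\Phi(v)=H(Q+v)-H(Q)-H'(Q)v$ satisfies
$$|\Phi(Z)-\Phi(Z_0)|\le C\big(|Z_0||Z-Z_0|+(Z-Z_0)^2\big),\qquad |\Phi(Z_0)-\tfrac12f'(y)Z_0^2|\le \frac{C|Z_0|^3}\ell .$$
Lemma 2(b) and (c), with $M=\ell$, give $\mathbb E_0(Z-Z_0)^2\le C\ell\,\mathbb E_0w+o(1)$. Apply the Cauchy–Schwarz inequality, the bound $\sqrt{\ell v}\le\ell^{-1/2}+\ell^{3/2}v$, and (12). Since $\ell\delta\to0$, we obtain
$$\mathbb E_0[H(Q')-H(Q)]\ge-\ell f(y)(1-\Lambda)\mathbb E_0[n-N]+\tfrac12T\sigma^2f'(y)-C\ell^{3/2}\mathbb E_0[w+J]-o(1).$$

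Put
$$\beta=\frac{\rho(\tau)(1-\Lambda^*)^2}{T\sigma^2}=\frac1{2p\chi\sigma^2}.$$
Apply Lemma 2(a) with $a=(1-\Lambda)f(y)/(\beta\ell)$, and multiply by $\beta\ell^2$. This bounds the first term on the right from below by $-\beta\ell^2\mathbb E_0w-\frac12T\sigma^2f(y)^2-o(1)$. Hence
$$\mathbb E_0[H(Q')-H(Q)]\ge\tfrac12T\sigma^2\big(z-2\varepsilon-V(y)\big)-\beta\ell^2\mathbb E_0w-C\ell^{3/2}\mathbb E_0[w+J]-o(1). \tag{13}$$

We now compare $TV(y)$ with a time integral. The fetch and the first $\min(n,N)$ deliveries have mean total duration at least $T-\mathbb E_0|n-N|$. If $J=0$, the backlog during these transmissions stays within $Z_0+2N$ of $Q$. So replacing $V$ by $V(y)$ during them changes the integral by at most
$$C\ell^{-1}x_{N+1}(Z_0+2N)+Cx_{N+1}\mathbf 1_{\{J\ge1\}}.$$
Use $x_{N+1}\mathbf 1_{\{J\ge1\}}\le x_{N+1}^2/\ell+\ell J$, Lemma 2(b), and $V\ge0$. Then
$$TV(y)\le\mathbb E_0\int_{\rm cycle}V\Big(\frac{Q(u)-L}\ell\Big)du+C\ell\,\mathbb E_0[w+J]+o(1). \tag{14}$$

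Insert (14) into (13) and sum over the cycles. The left side telescopes. Its final value has bounded mean along our horizons, because $H$ grows at most linearly. Its initial value differs from $H(0)$ by at most $C\ell$ times the number of idle arrivals. The error terms have total rate $O(\ell^{3/2}\delta)+o(1)=o(1)$. By (4), $\beta\ell^2W$ has rate at most $\beta\ell^2p\delta=\sigma^2z/6$. Writing $\bar V$ for the rate in the statement, we conclude that
$$0\ge\tfrac12\sigma^2(z-2\varepsilon-\bar V)-\tfrac16\sigma^2z-o(1).$$
This is the claim. ∎

*Proof of the lower bounds in Theorem 3.* For every $L\ge0$,
$$Q\ge L+\ell\,V\Big(\frac{Q-L}\ell\Big)-(L+\ell\sup V)\,\mathbf 1_{\{Q<L\}}.$$
For $L=0$, Lemma 4 gives $\Lambda\bar D\ge(2z/3-2\varepsilon-o(1))\ell_0$. For $L=(1-3\varepsilon)S\kappa$ and $\min_sq_s\ge c/S$, Lemmas 3 and 4 give
$$\Lambda\bar D\ge(1-3\varepsilon-o(1))S\kappa+\big(\tfrac{2z}3-2\varepsilon-o(1)\big)\ell_0 .$$
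Letting $\varepsilon\to0$ proves the lower bounds in (8) and (9). ∎

### 5.4 BAT Scheme Optimization

*Proof of the upper bound in Theorem 3.* Set
$$\ell=(1+\varepsilon)\ell_0,\qquad k=\lceil(1+\varepsilon)\kappa\rceil,\qquad \eta=(\ln\ell)^{-4},\qquad y=\frac{Q-Sk}\ell-\sqrt\eta .$$
Let $g_\eta$ equal $g$ on $[\eta,1/\eta]$, and extend it continuously by constants on both sides. Run BAT with
$$\theta(Q)=\tau+\frac{2\Delta\chi\sigma^2}\ell\,g_\eta(y). \tag{15}$$
The scheme idles exactly when $y\le-\sqrt\eta$. Below, $\tilde O$ hides powers of $\ln\ell$. The function $g_\eta$ is nondecreasing, and both its supremum norm and its Lipschitz constant are $\tilde O(1)$.

*Step 1: one step of the chain.* A step that fetches makes $n=\min(N_\theta,k)$ deliveries. For small $\delta$, we have $0<\theta<2\tau$. The Poisson tail gives
$$\mathbb E(N_{2\tau}-k)_+^2\le C^k/k!=\delta^{1+\varepsilon-o(1)}=o(\delta).$$
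Also $\mathbb E(N_\theta-N)^2=O(|\theta-\tau|)$. Note that $2\Delta\chi\rho(\tau)=T^2/r$ and $1-\Lambda^*=r/T$. Then (12) and Lemma 2(c) yield
$$\mathbb E_0Z=-\frac{T\sigma^2}\ell g_\eta(y)+\tilde O(\ell^{-2}),\qquad \mathbb E_0Z^2=T\sigma^2+\tilde O(\ell^{-1/2}). \tag{16}$$
The increment $Z$ has a uniformly bounded exponential moment, and the step has mean duration $T+o(1)$. The cap $k$ adds at most $\tau(N-k)_+$ to the waste, so
$$\mathbb E_0w\le\tfrac12\rho(\tau)(\theta-\tau)^2+o(\delta)=\frac{Tp\chi\sigma^4}{\ell^2}\,g_\eta(y)^2+o(\delta). \tag{17}$$

*Step 2: tails.* For $a\in\{1,-1/\eta\}$, (16) gives
$$\mathbb E_0e^{aZ/\ell}-1=\frac{T\sigma^2}{2\ell^2}\big(a^2-2ag_\eta(y)+o(1)\big).$$
For $a=1$, the bracket is at most $-1/2$ once $y$ exceeds a constant. For $a=-1/\eta$, it is at most $-1/2$ when $y\le\eta$, because $g(\eta)\sim-1/\eta$. Idle steps multiply $e^{-y/\eta}$ by $e^{-1/(\eta\ell)}$, which is a stronger contraction. In all remaining states, $e^{ay}$ is bounded and its mean increment is $\tilde O(1/\ell)$.

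By the Foster–Lyapunov criterion, the chain has a stationary law $\pi$ on its unique recurrent class, and $\mathbb E_\pi e^{ay}=\tilde O(\ell)$ for both values of $a$. Hence both the idle probability $\pi(y\le-\sqrt\eta)$ and $\mathbb E_\pi(y-1/\eta)_+$ decay faster than every power of $\ell$.

*Step 3: stationary means.* Let $\mu$ be the probability density on $\mathbb R$ proportional to $\exp(-2\int_1^yg_\eta)$, and write $\langle\cdot\rangle$ for means under $\mu$. On $[\eta,1/\eta]$, this density is proportional to $\psi^2$. Its two exponential tails contribute $o(1)$ to the means of $1$, $|y|$ and $g_\eta^2$. For example, the left tail contributes a multiple of $|g(\eta)|\psi(\eta)^2=O(\eta)$ to the last mean. By (11), the functions $\varphi_1=g_\eta^2$ and $\varphi_2=\min(y_+,1/\eta)$ therefore satisfy
$$\langle\varphi_1\rangle\to z/3,\qquad \langle\varphi_2\rangle\to2z/3.$$

For $\varphi\in\{\varphi_1,\varphi_2\}$, put
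$$h(y)=\frac1{\mu(y)}\int_{-\infty}^y(\varphi-\langle\varphi\rangle)\,\mu,\qquad\text{so that}\qquad h'-2g_\eta h=\varphi-\langle\varphi\rangle .$$
Since $\mu$ is log-concave, $\mu(y)^{-1}\int_{-\infty}^y\mu$ is nondecreasing and $\mu(y)^{-1}\int_y^\infty\mu$ is nonincreasing. Thus $|h|\le2\sup|\varphi|/\mu(1)=\tilde O(1)$. The differential equation then shows that $h'$ is bounded and Lipschitz, with constants $\tilde O(1)$.

By Taylor's formula and (16), a step that fetches changes $\ell^2\int_0^yh$ by
$$\tfrac12T\sigma^2\big(\varphi(y)-\langle\varphi\rangle\big)+\tilde O(\ell^{-1/2})$$
on average. An idle step changes it by $\tilde O(\ell)$. The mean change under $\pi$ is zero, so Step 2 gives
$$\mathbb E_\pi g_\eta^2\to z/3,\qquad \mathbb E_\pi y_+\to2z/3. \tag{18}$$

*Step 4: AoI and latency.* Long-run time averages are ratios of stationary means per step. Under BAT we have $B=0$, and idle time has rate $o(\delta)$. By (17) and (18),
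$$\operatorname{rate}(W+B+p\Lambda^*I)\le\frac{p\chi\sigma^4z}{3\ell^2}+o(\delta)=\frac{p\,\delta}{(1+\varepsilon)^2}+o(\delta)<p\,\delta$$
for small $\delta$. Since $\mathbb EG/t\to\Lambda$, identity (2) shows that $\bar A<\hat A$. Finally,
$$\Lambda\bar D\le(1+o(1))\,\mathbb E_\pi Q+O(1)\le(1+o(1))\Big(Sk+\frac{2z}3\ell\Big).$$
Letting $\varepsilon\to0$ completes the proof. ∎

The two terms of (9) have different causes, which gives two cases.

**Case 1.** If $S\kappa=o(\delta^{-1/2})$, then $\bar D^*\sim\Gamma/(\Lambda^*\sqrt\delta)$ for every popularity. The backlog keeps the channel from idling. By (15), the RSU uses each version slightly longer when the queue is long, and slightly less long when it is short. To leading order, many items cost no more than one.

**Case 2.** If $S\kappa\gg\delta^{-1/2}$ and $\min_sq_s\ge c/S$, then $\bar D^*\sim S\kappa/\Lambda^*$. The backlog is now a reserve for each item. It lets the RSU use a rare run of fast deliveries while a version is still fresh. This term relies on the exponential model, in which deliveries can be arbitrarily short.

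## 6 Numerical Results

We evaluate the formulas for the rates used in [1], $R_{\rm UL}=R_{\rm DL}=1000$/s, with equally popular items and $\hat A=10$ ms. The table gives capacities in requests per second.

| Class of schemes | $S=100$ | $S=1000$ |
|---|---|---|
| Fetch for every request | 500 | 500 |
| Optimized ReA, by (7) | 510 | 501 |
| All FCFS schemes, by (6) | at most 635 | at most 536 |
| All schemes, by (5) | 947 | 947 |

RSUC cannot meet this requirement. By Theorem 4 of [1], its AoI exceeds 66 ms already for $S=100$.

For $r=1$, the count $N$ is Poisson with mean $\tau$, and $x_{N+1}-\tau$ is an independent unit exponential. The constant in Theorem 3 then reduces to
$$\Gamma=2\Big(\frac z3\Big)^{3/2}\,\frac{2\Lambda^*+(\Lambda^*)^2(1-\Lambda^*)}{\sqrt{\Lambda^*(1-\Lambda^*)}},\qquad 2\Big(\frac z3\Big)^{3/2}=1.376\ldots$$
In the example, $\tau=18$ ms and $\Gamma\approx12.0$. Theorem 3 is asymptotic, and we do not claim that it is accurate at a particular load.

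## 7 Conclusions and Future Work

For an RSU with Poisson requests and exponential, uninterrupted, time-shared transmissions, we have determined the capacity under an average AoI requirement. It is independent of the content catalogue, whereas the FCFS capacity is not. When no item is much less popular than average, the least backlog near capacity is asymptotically the sum of a square-root term and a reserve per item, and BAT attains both. Open problems include the reserve term for highly skewed popularity, other transmission-time distributions, and vehicles that leave coverage before they are served.
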